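\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tQ}{\widetilde{\mathbb{Q}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\MB}{\mathbf{MB}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LS}{\texttt{LEARN-SAMPLER}}

\title{Positive Parameter-Bounded Bayes Nets\\ Are Learnable in Subexponential Time}
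\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya et al.\ (AAAI 2025) showed that about $p$ samples suffice to learn a Bayes net with $p$ parameters, and that finding such a net is $\mathsf{NP}$-hard even when one is promised to exist. Their learner takes time exponential in the number $n$ of variables. We prove, unconditionally, that exponential time is unnecessary when the tables of the net are positive and the goal is to generate new samples. If $p=n^{1+o(1)}$ and all table entries are bounded below by a constant, then a sampler that is close in total variation distance can be learned, and run, in time $2^{o(n)}$, from quasi-polynomially many samples. For $p=O(n)$ the time is $2^{O(n/\log n)}$. The graph is unknown, its depth, treewidth and out-degrees are arbitrary, and faithfulness is not assumed. For $p=n\log^{O(1)}n$, a second subexponential algorithm tolerates table entries as small as $2^{-n^{0.49}}$. Both results come from a connection between Gibbs sampling and the pebbling theorem of Hopcroft, Paul and Valiant.
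\end{abstract}

\section{Introduction}

A Bayesian network \cite{Pearl}, or Bayes net, describes how to draw $n$ random variables one after another. Each variable is a node of a directed acyclic graph (DAG) and is drawn from a conditional probability table (CPT) indexed by the values of its parents. The free entries of the CPTs are the \emph{parameters}. For example, let $X_1,X_2$ be independent fair bits, and let $X_3$ equal $X_1\oplus X_2$ with probability $0.9$. The net $X_1\to X_3\gets X_2$ has $1+1+4=6$ parameters. We call a net \emph{$\alpha$-positive} if all its CPT entries are at least $\alpha$, so this net is $0.1$-positive.

The example also shows why learning is delicate. The three variables are pairwise independent, and any of them can be the sink. The distribution is thus not \emph{faithful} to its DAG, and the guarantees of methods such as the PC algorithm \cite{SGS} do not apply. In a large net, many local ambiguities of this kind may have to be resolved consistently.

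Chickering, Heckerman and Meek \cite{CHM} proved that it is $\mathsf{NP}$-hard to decide whether a distribution has a Bayes net with at most $p$ parameters. Bhattacharyya, Choo, Gayen and Myrisiotis \cite{BCGM} extended the hardness to the search problem in which such a net is promised to exist. Building on \cite{BCD}, they also showed that $\widetilde O(p/\eps^2)$ samples suffice to learn the distribution to total variation (TV) distance $\eps$. Their learner enumerates $2^{\widetilde O(p)}$ nets. Dynamic programming over sets of nodes \cite{SM} lowers the cost of a search over DAGs to about $2^n$; see \cite{HRK} for a recent discussion. The base drops below $2$ when a bounded-degree supergraph of the DAG is given \cite{PIM}, but the time is still exponential. This leaves a basic question.
\begin{quote}
Can a sparse Bayes net on an arbitrary unknown DAG be learned in time $2^{o(n)}$, without a faithfulness assumption?
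\end{quote}

\begin{remark}
Abbeel, Koller and Ng \cite{AKN} learn a positive net with bounded in-degree and out-degree in polynomial time, but they return an unnormalized factor graph. It comes with no efficient way to draw a sample. For general undirected models this gap is real: learning to sample is cryptographically hard even when the parameters are given along with the data \cite{RV}.
\end{remark}

\subsection{Our Contributions}

We answer the question affirmatively for positive nets, in the model of learning with a generator \cite{KMRRSS}. Throughout, the alphabet is fixed, $n\le p\le n^2$, and $\eps,\delta\in(0,1/2)$.

\begin{definition}[The \LS\ problem]
We are given $p,\alpha,\eps,\delta$ and independent samples from a distribution $\bbP$ that is represented by some $\alpha$-positive Bayes net with $n$ nodes and at most $p$ parameters. With probability at least $1-\delta$, we must output a randomized program, with no further access to $\bbP$, whose output distribution $\bbQ$ satisfies $\tv(\bbP,\bbQ)\le\eps$. A solution \emph{runs in time $T$} if the learner and each execution of the program take expected time at most $T$.
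\end{definition}

\paragraph{Contribution 1.} Our main result is a subexponential learner that needs few samples.

\begin{theorem}\label{thm:main}
\LS\ can be solved in time
\[
(1/\alpha)^{O\left(n\log(2p/n)/\log n\right)}\cdot\poly\big(1/\eps,\log(1/\delta)\big)
\]
from $(1/\alpha)^{O(\log^5 n)}\,\eps^{-2}\log(1/\delta)$ samples. If $\alpha$ and the maximum in-degree are known constants, then for every constant $\gamma>0$ it can also be solved in time $2^{\gamma n}\poly(1/\eps,\log(1/\delta))$ from $\poly(n)\,\eps^{-2}\log(1/\delta)$ samples.
\end{theorem}

For constant $\alpha,\eps,\delta$, the first bound is $2^{O(n/\log n)}$ when $p=O(n)$, and it is $2^{o(n)}$ whenever $p=n^{1+o(1)}$. We know of no earlier unconditional $2^{o(n)}$ bound, even for constant $\alpha$ and general DAGs of constant total degree.

The algorithm never finds the DAG. It only uses the fact that one exists, through a mixing property whose simplest form is the following.

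\begin{theorem}\label{thm:gibbs}
Let $\bbP$ be represented by an $\alpha$-positive Bayes net with at most $p$ parameters, in which every Markov blanket has at most $n^{2/3}$ nodes. Then the single-site Gibbs sampler for $\bbP$ has mixing time $(1/\alpha)^{O(n\log(2p/n)/\log n)}$.
\end{theorem}

So for constant $\alpha$, every net of bounded degree mixes in time $2^{O(n/\log n)}$, even on an expander. Undirected models behave differently: the low-temperature Ising model on a bounded-degree expander needs time $2^{\Omega(n)}$.

\paragraph{Contribution 2.} Theorem~\ref{thm:main} gives no savings at $\alpha=1/n$. With a different Markov chain and more samples, we handle tables that are far closer to deterministic.

\begin{theorem}\label{thm:tiny}
If $p\le n\log^{O(1)}n$ and $\alpha\ge 2^{-n^{0.49}}$, then \LS\ can be solved with time and sample complexity
\[
2^{O\left(n(\log\log n)^3/\log n\right)}\cdot\poly(1/\eps,1/\delta).
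\]
\end{theorem}

Both learners are improper. They do not return a net with $p$ parameters or a procedure that evaluates probabilities, and their programs take subexponential time per sample.

\subsection{Paper Outline}

Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:overview} explains the ideas. Theorems~\ref{thm:gibbs}, \ref{thm:main} and \ref{thm:tiny} are proved in Sections~\ref{sec:mix}, \ref{sec:few} and \ref{sec:tiny}, respectively. Section~\ref{sec:end} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The nodes are $[n]=\{1,\dots,n\}$, the alphabet $\Sigma$ has size $q\ge2$, and $n$ is sufficiently large. Note that $\alpha\le1/q$. We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one. The notation $r=e^{\pm\eta}s$ means $|\ln(r/s)|\le\eta$.

For $x\in\Sigma^n$ and $S\subseteq[n]$, the restriction of $x$ to $S$ is $x_S$, its marginal probability is $\bbP(x_S)$, and $x_{-v}=x_{[n]\setminus\{v\}}$. A \emph{fiber of $S$} is a set $\{x:x_S=a\}$. Two configurations are \emph{adjacent at $v$} if they differ in coordinate $v$ only. Arithmetic operations and draws of uniform or exponential variables have unit cost; polynomially many bits of precision suffice for all of them.

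\subsection{Graph-Theoretical Notions}

Fix an $\alpha$-positive net with DAG $\cG$ and at most $p$ parameters that represents $\bbP$. Thus
\[
\bbP(x)=\prod_{v}\phi_v(x),\qquad \phi_v(x)=\bbP(x_v\mid x_{\Pa(v)})\ge\alpha,\qquad (q-1)\sum_v q^{|\Pa(v)|}\le p,
\]
where $\Pa(v)$ is the set of parents of $v$. The \emph{Markov blanket} $\MB(v)$ consists of the parents of $v$, its children, and their other parents. It satisfies $\bbP(x_v\mid x_{-v})=\bbP(x_v\mid x_{\MB(v)})$. Given a threshold $b$, a node $v$ is \emph{heavy} if $|\MB(v)|>b$ and \emph{light} otherwise. The set of heavy nodes is denoted by $H^*$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] Any $j$ nodes have total in-degree at most $j\log(p/j)$. In particular, $\cG$ has at most $n\log(p/n)$ edges and in-degree at most $2\log n$.
\item[(b)] If all in-degrees are at most $d$, then $|H^*|\le nd(d+1)/b$.
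\item[(c)] For $J\subseteq[n]$, the function $\prod_{v\notin J}\phi_v$ sums to $1$ on each fiber of $J$. Moreover, $\bbP(x_J)\ge\alpha^{|J|}$, and $\bbP(x_T)\le\prod_{v\in J}\phi_v(x)$ if $T$ consists of $J$ and all parents of nodes of $J$.
\item[(d)] If $v$ is light, then $\bbP(x_v\mid x_{-v})\ge\alpha^{b+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the AM--GM inequality applied to the numbers $2^{|\Pa(v)|}$, as in \cite{BCGM}. For (b), a node and its parents contribute at most $d(d+1)$ ordered pairs to $\sum_v|\MB(v)|$. For (c), sum out the nodes outside $J$ in reverse topological order. The two bounds follow because $\prod_{v\in J}\phi_v$ is at least $\alpha^{|J|}$ and depends only on $x_T$. Part (d) follows from (c) with $J=\{v\}\cup\MB(v)$.
\end{proof}

\subsection{Markov Chains That Relax on Fibers}

Our Markov chains run in continuous time on a subset of $\Sigma^n$, and are reversible for a distribution $\pi$ that is positive on this subset. A chain with jump rates $c(x,y)$ has Dirichlet form
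\[
\cE(f)=\frac12\sum_{x,y}\pi(x)c(x,y)\big(f(x)-f(y)\big)^2.
\]
The \emph{Gibbs sampler} redraws each free coordinate $v$, at rate $1$, from $\pi(\cdot\mid x_{-v})$. We say that a chain \emph{relaxes on the fibers of $H$ in time $t_0$} if
\[
\E_\pi\big[\Var_\pi(f\mid x_H)\big]\le t_0\,\cE(f)\qquad\text{for all } f.
\]
The chain may change $x_H$, and whoever runs it need not know $H$. We use two consequences. The first is a form of local stationarity \cite{LMRRW}, and the second is a form of data-based initialization \cite{KLV}.

\begin{lemma}\label{lem:chain}
Suppose a chain relaxes on the fibers of $H$ in time $t_0$.
\begin{enumerate}
\item[(a)] Suppose it is irreducible. Start it at $x^0$, stop it at a uniformly random time in $[0,t]$, and let $\sigma$ be the law of the final state. Then $\sigma$ is within TV distance $\sqrt{t_0\ln(1/\pi(x^0))/t}$ of the distribution $\sigma(x_H)\,\pi(x\mid x_H)$.
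\item[(b)] Draw a pool of $M$ independent samples from $\pi$. Start the chain at a uniformly random member of the pool and run it for time $t=t_0n\ln q$. If $\sigma$ is the law of the final state given the pool, then $\E\,\tv(\sigma,\pi)\le\sqrt{q^{|H|}/M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g_s$ be the density, with respect to $\pi$, of the state at time $s$. For $s>0$,
\[
-\frac{d}{ds}\E_\pi[g_s\ln g_s]=\frac12\sum_{x,y}\pi(x)c(x,y)\big(g_s(x)-g_s(y)\big)\ln\frac{g_s(x)}{g_s(y)}\ge4\,\cE(\sqrt{g_s}),
\]
since $(u-v)\ln(u/v)\ge4(\sqrt u-\sqrt v)^2$. Hence $\int_0^t\cE(\sqrt{g_s})\,ds\le\frac14\ln(1/\pi(x^0))$. Draw $X\sim\pi$ and $X'\sim\pi(\cdot\mid X_H)$. We have $\E(\sqrt{g_s(X)}+\sqrt{g_s(X')})^2\le4$, so Cauchy--Schwarz gives
\begin{align*}
\tfrac12\,\E_\pi\big|g_s-\E_\pi[g_s\mid x_H]\big|
&\le\tfrac12\,\E|g_s(X)-g_s(X')|\\
&\le\Big(\E\big(\sqrt{g_s(X)}-\sqrt{g_s(X')}\big)^2\Big)^{1/2}\le\sqrt{2t_0\,\cE(\sqrt{g_s})}.
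\end{align*}
Average over $s\in[0,t]$, using the triangle inequality on the left and concavity on the right.

(b) Let $\psi_1=1,\psi_2,\dots$ be orthonormal eigenfunctions of minus the generator, with eigenvalues $\lambda_i\ge0$. The functions with $\E_\pi[f\mid x_H]=0$ form a subspace of codimension at most $q^{|H|}$, on which $\cE(f)\ge\E_\pi[f^2]/t_0$. So at most $q^{|H|}$ eigenvalues are below $1/t_0$. Now $\sigma/\pi-1=\sum_{i\ge2}e^{-\lambda_it}\,\overline\psi_i\,\psi_i$, where $\overline\psi_i$ is the average of $\psi_i$ over the pool and $\E[\overline\psi_i^{\,2}]=1/M$. Therefore
\[
4\,\E\big[\tv(\sigma,\pi)^2\big]\le\frac1M\sum_{i\ge2}e^{-2\lambda_it}\le\frac{q^{|H|}+q^ne^{-2t/t_0}}{M}\le\frac{2q^{|H|}}M.\qedhere
\]
\end{proof}

We also use the Efron--Stein inequality \cite{Steele}. If $\omega$ has independent coordinates and $\omega^{(v)}$ is obtained by redrawing coordinate $v$, then $\Var\,F(\omega)\le\frac12\sum_v\E(F(\omega)-F(\omega^{(v)}))^2$.

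\subsection{Other Related Work}

Efficient learners are known for special graphs. These include trees \cite{BGPTV}, polytrees with a known skeleton \cite{CYBC}, and nets with a known chordal skeleton \cite{BGJSV}, the last two with bounded in-degree.

Hopcroft, Paul and Valiant \cite{HPV} proved that a DAG of bounded in-degree can be pebbled with $O(n/\log n)$ pebbles. This is optimal \cite{PTC}, and Lengauer and Tarjan \cite{LT} determined the trade-off with the number of moves. Lemma~\ref{lem:flush} adapts their divide-and-conquer argument. Our contribution there is its use for mixing and learning.

Our mixing bound is a canonical-path argument \cite{JS}. Berger, Kenyon, Mossel and Peres \cite{BKMP} used such paths to bound relaxation times by an exponential in the cutwidth, which is linear in $n$ for expanders. Bergamaschi, Chen and Liu \cite{BCL} compare Gibbs samplers for shallow quantum circuits with a noninteracting system, at a cost exponential in the size of a light cone. In our setting a node may have $\Omega(n)$ descendants.

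\section{Technical Overview}\label{sec:overview}

\subsection{Mixing by Pebbling}

A sample from a Bayes net is a function of $n$ independent seeds, one per node. The chain that redraws one seed and recomputes the sample mixes rapidly, but running it requires the DAG. The Gibbs sampler requires only local conditional distributions, which can be estimated. We show that the second chain can imitate the first.

After a seed changes, one node disagrees with its seed. Repairing that node may put its children in disagreement, and so on. Passing through a configuration with $w$ disagreements costs a factor $\alpha^{w}$. Repairs in topological order can lead to $w=\Omega(n)$. However, we may repair a node many times, and the resulting game is the pebble game with both the edges and time reversed. The pebbling theorem gives $w=O(m/\log n)$ for a DAG with $m$ edges and moderate out-degrees. The parameter bound gives $m\le n\log(p/n)$.

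\subsection{From Mixing to Learning}

A node with many children may almost never change under the Gibbs sampler. There are few such heavy nodes, so we enumerate all guesses for them and their parents. For the right guess, an importance-sampling identity recovers their joint distribution.

We must then choose among the guesses. This needs care, since a sampler that misses most of $\bbP$ can pass simple statistical tests. We arrange that \emph{every} candidate is correct conditionally on a small set of variables. Its whole error is then visible in a small marginal, where we can test it.

When $\alpha$ is tiny, we cannot afford the factor $\alpha^{-w}$. But the configurations along a repair path are rare for a simple reason: they take a rare value $x_T$ on a set $T$ of $o(n)$ nodes. We speed the chain up by $1/\bbP(x_T)$ whenever this happens. These probabilities are too small to estimate, so we start with excessive speeds and lower one only when a simulation shows that it is too high.

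\section{Sparse Bayes Nets Mix in Subexponential Time}\label{sec:mix}

\subsection{A Marking Game}

Let some nodes of a DAG be marked. To \emph{fire} a node $u$ is to remove its mark, if it has one, and to mark all its children. A \emph{flush of $v$} is a sequence of firings that turns the marked set $\{v\}$ into $\emptyset$. Its \emph{length} is the number of firings, and its \emph{width} is the largest number of marks present at one time.

Suppose we run a flush of $v$ from a marked set contained in $K\cup\{v\}$. Then at every time, each mark lies in $K$ or is a mark of the original flush. In particular, the final marks lie in $K$.

\begin{lemma}\label{lem:flush}
Consider a DAG with at most $n$ nodes, $m$ edges and out-degree at most $D$. For every integer $r\ge0$, every node has a flush of width at most $\frac{4m}{r+4}+s_r$ and length at most $L_r$, where
\[
s_r=2^r(D+1)-D,\qquad L_r=n^{2^{r+1}-1}.
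\]
\end{lemma}

\begin{proof}
We use induction on $r$. If $r=0$ or $m=0$, fire $v$ and its descendants in topological order. The width is at most $m+1$ and the length is at most $n$.

Let $r,m\ge1$, and note that $s_r=2s_{r-1}+D$ and $L_r=nL_{r-1}^2$. In a topological order, let $A$ be the longest prefix that spans at most $m/2$ edges, and let $B$ be the rest. Both are nonempty. Together with the first node of $B$, the set $A$ spans more than $m/2$ edges, none of them inside $B$. So $B$ also spans at most $m/2$ edges. Let $m_\times$ be the number of edges from $A$ to $B$. By induction, the two induced DAGs have flushes of length at most $L_{r-1}$ and widths at most $w_A$ and $w_B$, where
\[
\max(w_A,w_B)\le\frac{2m}{r+3}+s_{r-1},\qquad w_A+w_B\le\frac{4(m-m_\times)}{r+3}+2s_{r-1}.
\]
No edge leaves $B$, so a flush within $B$ is a flush in the whole DAG. This settles $v\in B$. For $v\in A$ there are two cases.

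If $m_\times\le m/(r+4)$, run the flush of $v$ within $A$. It creates at most $m_\times$ marks in $B$. Then flush these one after another. The length is at most $nL_{r-1}$, and the width is at most
\[
m_\times+\max(w_A,w_B)\le\frac m{r+4}+\frac{2m}{r+3}+s_{r-1}\le\frac{4m}{r+4}+s_r.
\]

If $m_\times>m/(r+4)$, again run the flush of $v$ within $A$. This time, after each firing, flush the at most $D$ nodes of $B$ that it marked. The length is at most $L_{r-1}(1+|B|L_{r-1})\le L_r$, and the width is at most
\[
w_A+D+w_B\le\frac4{r+3}\cdot\frac{(r+3)m}{r+4}+2s_{r-1}+D=\frac{4m}{r+4}+s_r.\qedhere
\]
\end{proof}

\subsection{From Flushes to a Variance Bound}

For the rest of the paper, let
\[
w=\left\lfloor\frac{17\,n\log(2p/n)}{\log n}\right\rfloor,\qquad\Gamma=2^{\sqrt n}.
\]

\begin{lemma}\label{lem:poincare}
Let $b\le n^{2/3}$ and $H\supseteq H^*$. Let $\mu$ be $\bbP$ conditioned on a fiber $\Omega$ of $H$. For every $f:\Omega\to\mathbb R$,
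\[
\Var_\mu(f)\le\frac\Gamma2\,\E_\mu\big[W\,|\nabla f|^2\big],\qquad\text{where}\quad W(x)=\max_{|J|\le|H|+w}\ \prod_{u\in J}\frac1{\phi_u(x)}
\]
and $|\nabla f|^2(x)$ is the sum of $(f(x)-f(y))^2$ over all $y\in\Omega$ adjacent to $x$.
\end{lemma}

\begin{proof}
The DAG $\cG-H$ has out-degree at most $b$ and at most $n\log(p/n)$ edges. Apply Lemma~\ref{lem:flush} with $r=\lfloor\frac14\log n\rfloor$. Every node of $\cG-H$ has a flush of width at most $16n\log(p/n)/\log n+n^{1/4}(b+1)\le w$ and length at most $L=n^{2n^{1/4}}$. Note that $nL^2\le\Gamma$.

Give each $u\notin H$ an independent uniform seed $\omega_u\in[0,1]$. Choose functions $g_u(x,\omega_u)\in\Sigma$, depending on $x$ only through $x_{\Pa(u)}$, with $\Pr[g_u(x,\omega_u)=x_u]=\phi_u(x)$. Say that $u$ \emph{agrees} with $\omega$ at $x$ if $x_u=g_u(x,\omega_u)$. By acyclicity, there is a unique $X(\omega)\in\Omega$ at which all $u\notin H$ agree with $\omega$. Its law is $\nu=\prod_{u\notin H}\phi_u$.

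Fix $v\notin H$, and obtain $\omega'$ by redrawing $\omega_v$. Let $u_1,\dots,u_l$ be the flush of $v$, with marked sets $K_0=\{v\},K_1,\dots,K_l=\emptyset$. Put $Y_0=X(\omega)$, and obtain $Y_i$ from $Y_{i-1}$ by setting coordinate $u_i$ to $g_{u_i}(Y_{i-1},\omega'_{u_i})$.

Every $u\notin H\cup K_i$ agrees with $\omega'$ at $Y_i$. This is clear for $i=0$, and step $i$ makes $u_i$ agree and can disturb only its children. In particular, $Y_l=X(\omega')$. Moreover, the set $K_i$ is not random, so for each $x\in\Omega$,
\[
\Pr[Y_i=x]\le\Pr\big[\text{all }u\notin H\cup K_i\text{ agree with }\omega'\text{ at }x\big]=\prod_{u\notin H\cup K_i}\phi_u(x)\le\bbP(x)W(x).
\]
Consecutive $Y_i$ are equal or adjacent. By Cauchy--Schwarz,
\[
\E\big(f(Y_0)-f(Y_l)\big)^2\le l\sum_{i=1}^l\E\big(f(Y_{i-1})-f(Y_i)\big)^2\le L^2\sum_{x\in\Omega}\bbP(x)W(x)|\nabla f|^2(x).
\]
The Efron--Stein inequality now gives $\Var_\nu(f)\le\frac\Gamma2\,\bbP(\Omega)\,\E_\mu[W|\nabla f|^2]$. Finally, $\bbP\le\nu$ on $\Omega$, so
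\[
\bbP(\Omega)\Var_\mu(f)\le\sum_{x\in\Omega}\bbP(x)\big(f(x)-\E_\nu f\big)^2\le\Var_\nu(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Take $b=\lfloor n^{2/3}\rfloor$ and $H=\emptyset$. Then $W\le\alpha^{-w}$, and $\cE(f)\ge\frac12\alpha^{b+1}\E_\bbP|\nabla f|^2$ by Lemma~\ref{lem:basic}(d). So the inverse spectral gap is at most $\Gamma\alpha^{-(w+b+1)}$. The mixing time is at most the inverse spectral gap times $\ln(4/\min_x\bbP(x))$ \cite{LP}, and $\min_x\bbP(x)\ge\alpha^n$.
\end{proof}

\section{Learning a Sampler From Few Samples}\label{sec:few}

\subsection{Estimating Local Conditionals}\label{sec:estimate}

We start with an exhaustive blanket test in the style of \cite{AKN,BMS}, with parameters $b$ and $\eta\le1/2$. Let $\hP$ be an empirical distribution. Call it \emph{accurate} if $\hP(x_S)=e^{\pm\eta}\bbP(x_S)$ for all $x$ and all $|S|\le2b+2$. By Lemma~\ref{lem:basic}(c) and the Chernoff bound,
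\begin{equation}\label{eq:samples}
O\big(\alpha^{-(2b+2)}\eta^{-2}(b\log n+\log(1/\delta'))\big)
\end{equation}
samples make $\hP$ accurate with probability at least $1-\delta'$.

\emph{Accept} a node $v$ if there is a set $B_v\not\ni v$ of size at most $b$ such that
\[
\hP(x_v\mid x_S)=e^{\pm4\eta}\,\hP(x_v\mid x_{B_v})\quad\text{for all $x$ and all $S\supseteq B_v$ with $v\notin S$ and $|S|\le2b+1$.}
\]
For each accepted $v$, fix such a set and write $\kappa_v(x)=\hP(x_v\mid x_{B_v})$. Given the marginals of $\hP$, this takes time $n^{O(b)}$. Heavy nodes may be accepted too.

\begin{lemma}\label{lem:test}
Suppose $\hP$ is accurate.
\begin{enumerate}
\item[(a)] Every light $v$ is accepted, and $\bbP(x_v\mid x_{-v})=e^{\pm6\eta}\kappa_v(x)$ for all $x$.
\item[(b)] If $|H^*|\le b$, then $\bbP(x_v\mid x_{-v})=e^{\pm36n\eta}\kappa_v(x)$ for every accepted $v$ and all $x$.
\end{enumerate}
\end{lemma}

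\begin{proof}
The empirical conditionals in the test are within $e^{\pm2\eta}$ of the true ones. So a light $v$ passes with the set $\MB(v)$. Also, for every accepted $v$ and every tested $S$,
\begin{equation}\label{eq:tested}
\bbP(x_v\mid x_S)=e^{\pm6\eta}\kappa_v(x).
\end{equation}
Taking $S=B_v\cup\MB(v)$ proves (a).

For (b), fix two values of coordinate $v$. Let $\Lambda_S(x)$ be the natural logarithm of the ratio of their probabilities under $\bbP(\cdot\mid x_S)$. Let $\Lambda=\Lambda_{[n]\setminus\{v\}}$, and let $\widehat\Lambda$ be the corresponding quantity for $\kappa_v$. By \eqref{eq:tested}, $|\Lambda_S-\widehat\Lambda|\le12\eta$ for tested $S$.

Let $x,y$ be adjacent at a light node $u\notin B_v\cup\{v\}$, and put $S=(B_v\cup\{u\}\cup\MB(u))\setminus\{v\}$. Since $S\cup\{v\}$ contains $u$ and its blanket, $\bbP(x)/\bbP(y)=\bbP(x_{S\cup\{v\}})/\bbP(y_{S\cup\{v\}})$. This holds for both values of coordinate $v$, and $\widehat\Lambda(x)=\widehat\Lambda(y)$, so
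\[
|\Lambda(x)-\Lambda(y)|=|\Lambda_S(x)-\Lambda_S(y)|\le24\eta.
\]
Hence $\Lambda$ varies by at most $24n\eta$ on each fiber of $U=(B_v\cup H^*)\setminus\{v\}$. A ratio of sums lies between the smallest and largest ratio of corresponding terms, so $|\Lambda-\Lambda_U|\le24n\eta$. The set $U$ is tested, which gives $|\Lambda-\widehat\Lambda|\le36n\eta$. Since this holds for every pair of values, (b) follows.
\end{proof}

\subsection{Samplers That Are Correct on Fibers}

In the rest of this section, $d$ bounds the in-degrees, $1\le d\le b\le n^{2/3}$, and
\[
k=\min\{n,\lfloor nd(d+1)/b\rfloor\}\ge|H^*|.
\]
Let $\xi\le1/5$ be a sufficiently small constant multiple of $\eps$, and let $\eta=\xi/(60n^2)$. We assume that $\hP$ is accurate.

For $x,y$ adjacent at an accepted node $v$, put $\theta(x,y)=\ln(\kappa_v(y)/\kappa_v(x))$. Also put $\theta(x,x)=0$. If $v$ is light, Lemma~\ref{lem:test}(a) gives
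\begin{equation}\label{eq:theta}
\big|\theta(x,y)-\ln(\bbP(y)/\bbP(x))\big|\le12\eta.
\end{equation}
A \emph{square} is a cycle of four configurations obtained by switching each of two coordinates between two values. Call $H\subseteq[n]$ \emph{consistent} if $|H|\le k$, all nodes outside $H$ are accepted, and the sum of $\theta$ around every square on two coordinates outside $H$ has absolute value at most $48\eta$. Each such sum depends on at most $2b+2$ coordinates, so consistency can be checked in time $n^{O(b)}$. By \eqref{eq:theta}, $H^*$ is consistent.

For a consistent $H$, we assemble the conditionals by Brook's formula \cite{Brook}. Fix a symbol $0\in\Sigma$, and let $x^{(i)}$ agree with $x$ on $H\cup[i]$ and be $0$ elsewhere. Define
\[
F_H(x)=\sum_{i=1}^n\theta\big(x^{(i-1)},x^{(i)}\big).
\]
For $a\in\Sigma^H$, let $\pi_{H,a}$ be the distribution proportional to $e^{F_H}$ on $\{x:x_H=a\}$.

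\begin{lemma}\label{lem:fiber}
For every consistent $H$ and every $a$, one can sample in expected time $\Gamma\alpha^{-O(w+k+b)}\poly(n/\xi)$ from a distribution $\sigma_{H,a}$ on $\{x:x_H=a\}$ such that, with $U=H\cup H^*$:
\begin{enumerate}
\item[(a)] $\pi_{H,a}(x\mid x_U)=e^{\pm\xi}\,\bbP(x\mid x_U)$ whenever $x_H=a$;
\item[(b)] $\sigma_{H,a}$ is within TV distance $\xi\alpha^k$ of $\sigma_{H,a}(x_U)\,\pi_{H,a}(x\mid x_U)$.
\end{enumerate}
The sampler does not need to know $H^*$.
\end{lemma}

\begin{proof}
Let $x,y$ be adjacent at $v\notin H$, and put $\theta_i=\theta(x^{(i)},y^{(i)})$. Consider the $i$-th term of $F_H(y)-F_H(x)$. It is zero for $i<v$, and it equals $\theta_v$ for $i=v$. For $i>v$ it is within $48\eta$ of $\theta_i-\theta_{i-1}$, by consistency. So $F_H(y)-F_H(x)$ is within $48n\eta$ of $\theta_n=\theta(x,y)$.

By \eqref{eq:theta}, changing one coordinate outside $U$ thus changes $F_H-\ln\bbP$ by at most $60n\eta$. Therefore $F_H-\ln\bbP$ varies by at most $\xi$ on each fiber of $U$. This proves (a). With Lemma~\ref{lem:basic}(d), it also shows that $\pi=\pi_{H,a}$ has single-site conditional probabilities at least $e^{-\xi}\alpha^{b+1}$ at all nodes outside $U$.

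Apply Lemma~\ref{lem:poincare} to a fiber $\Omega$ of $U$ on which $x_H=a$. Using $W\le\alpha^{-(w+2k)}$ and using (a) twice, we get
\[
\Var_\pi(f\mid\Omega)\le e^{2\xi}\,\frac\Gamma2\,\alpha^{-(w+2k)}\,\E_\pi\big[|\nabla f|^2\mid\Omega\big].
\]
The Gibbs sampler for $\pi$ has $\cE(f)\ge\frac12e^{-\xi}\alpha^{b+1}\E_\pi|\nabla f|^2$, since its moves at nodes of $H^*\setminus H$ only add nonnegative terms. So it relaxes on the fibers of $U$ in time $t_0=2\Gamma\alpha^{-(w+2k+b+1)}$.

Start this chain at the configuration $x^0$ that is $a$ on $H$ and $0$ elsewhere. We have $F_H(x^0)=0$ and $\kappa_v\ge e^{-\eta}\alpha^{b+1}$, so $\ln(1/\pi(x^0))\le n(b+3)\ln(1/\alpha)$. Let $\sigma_{H,a}$ be its law at a uniformly random time in $[0,t]$, where $t=t_0\,n(b+3)\ln(1/\alpha)/(\xi\alpha^k)^2$. Lemma~\ref{lem:chain}(a) gives (b). The expected number of updates is at most $nt$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

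\paragraph{Candidates.} A \emph{candidate} $j$ consists of a consistent set $H_j$ and, for each $h\in H_j$, a set $\Pi_h\not\ni h$ of at most $d$ nodes. There are $N\le(n+1)^{k(d+1)}$ candidates. Put
\[
Z_j(x)=\prod_{h\in H_j}\frac1{\hP(x_h\mid x_{\Pi_h})}.
\]
For each $a\in\Sigma^{H_j}$, let $z_j(a)$ be the average of $Z_j$ over $O(\alpha^{-2k}\xi^{-2}(k+\log(1/\delta)))$ draws from $\sigma_{H_j,a}$. The program of candidate $j$ draws $a$ with probability proportional to $1/z_j(a)$, and then draws $x\sim\sigma_{H_j,a}$. Call its output law $\bbQ_j$.

Let $U=H_j\cup H^*$. By Lemma~\ref{lem:fiber} and convexity, $\bbQ_j$ is within $2\xi$ of $\bbQ_j(x_U)\bbP(x\mid x_U)$. Writing a subscript $U$ for the marginal on $U$, every candidate therefore satisfies
\begin{equation}\label{eq:visible}
\tv(\bbQ_j,\bbP)\le\tv\big((\bbQ_j)_U,\bbP_U\big)+2\xi.
\end{equation}

\paragraph{The true candidate.} Let $*$ be the candidate with the set $H^*$ and $\Pi_h=\Pa(h)$. Put $Z=\prod_{h\in H^*}1/\phi_h$. Then $1\le Z\le\alpha^{-k}$ and $Z_*=e^{\pm\xi}Z$. By Lemma~\ref{lem:basic}(c),
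\[
\E_\bbP[Z\mid x_{H^*}=a]=\frac1{\bbP(a)}\sum_{x:\,x_{H^*}=a}\ \prod_{v\notin H^*}\phi_v(x)=\frac1{\bbP(a)}.
\]
For this candidate $U=H^*$. So Lemma~\ref{lem:fiber} says that $\pi_{H^*,a}=e^{\pm\xi}\bbP(\cdot\mid a)$ and $\tv(\sigma_{H^*,a},\pi_{H^*,a})\le\xi\alpha^k$. Passing from $\bbP(\cdot\mid a)$ to $\sigma_{H^*,a}$ thus changes the mean of $Z$ by a factor $e^{\pm\xi}$ and an additive term of at most $\xi$. Since $1/\bbP(a)\ge1$, Hoeffding's inequality gives $z_*(a)=e^{\pm O(\xi)}/\bbP(a)$ for all $a$, with probability at least $1-\delta/4$. Then \eqref{eq:visible} yields $\tv(\bbQ_*,\bbP)=O(\xi)$.

\paragraph{Selection.} We apply the minimum-distance method \cite{DL} to marginals. Run each program $O((q^{2k}+\log(N/\delta))/\xi^2)$ times, and let $\tQ_j$ be the empirical distribution. With probability at least $1-\delta/4$, for all $i,j$ the marginals of $\tQ_j$ and $\bbQ_j$ on $H_i\cup H_j$ are within $\xi$. Define
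\[
A_{ij}=\big\{x:\ \tQ_i(x_{H_i\cup H_j})>\tQ_j(x_{H_i\cup H_j})\big\}.
\]
Let $\tP$ be the empirical distribution of $O(\log(N/\delta)/\xi^2)$ fresh samples from $\bbP$. With probability at least $1-\delta/4$, it gives every $A_{ij}$ its probability under $\bbP$ to within $\xi$. Output the program of a candidate $i$ that minimizes
\[
\mathrm{score}(i)=\max_j\big|\tQ_i(A_{ij})-\tP(A_{ij})\big|.
\]
The events $A_{*j}$ and $A_{j*}$ depend only on the coordinates in $H_j\cup H^*$, so $\tQ_*$ and $\tP$ differ on them by $O(\xi)$. In particular $\mathrm{score}(i)\le\mathrm{score}(*)=O(\xi)$. For $U=H_i\cup H^*$, we obtain
\[
\tv\big((\tQ_i)_U,(\tQ_*)_U\big)=\tQ_i(A_{i*})-\tQ_*(A_{i*})\le\mathrm{score}(i)+O(\xi)=O(\xi).
\]
Hence $\tv((\bbQ_i)_U,\bbP_U)=O(\xi)$, and \eqref{eq:visible} gives $\tv(\bbQ_i,\bbP)\le\eps$. With $\delta'=\delta/4$ in \eqref{eq:samples}, the total failure probability is at most $\delta$.

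\paragraph{Complexity.} Only $\hP$ and $\tP$ use samples from $\bbP$. They use $\alpha^{-O(b)}\poly(n)\,\eps^{-2}\log(1/\delta)$ of them. The running time is
\[
\Gamma\cdot n^{O(kd+b)}\cdot\alpha^{-O(w+k+b)}\cdot\poly\big(1/\eps,\log(1/\delta)\big).
\]
For the first claim, take $d=\lfloor2\log n\rfloor$ and $b=\lceil\log^5n\rceil$. Then $k=O(n/\log^3n)$, so $n^{O(kd+b)}=2^{O(n/\log n)}$. For the second claim, $d$ is constant and we may take $p=O(n)$. Let $b=\lceil c\log n\rceil$ for a large constant $c$. Then $\alpha^{-O(b)}=\poly(n)$ and $n^{O(kd)}=2^{O(n/c)}$, while the other factors that depend on $n$ are $2^{o(n)}$. \qed

\section{Learning Nearly Deterministic Bayes Nets}\label{sec:tiny}

Now let $p\le n\log^{O(1)}n$ and $\alpha\ge2^{-n^{0.49}}$. Set
\[
b=\lceil3\sqrt n\log n\rceil,\qquad\beta=\alpha^{b+1},\qquad\tau=\Big\lfloor(b+w)\log\frac{2p}{b+w}\Big\rfloor=O\Big(\frac{n(\log\log n)^2}{\log n}\Big).
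\]
By Lemma~\ref{lem:basic}(a) and (b), $|H^*|\le b$. Run the test of Section~\ref{sec:estimate}, with $\eta$ chosen below, and suppose that $\hP$ is accurate. We first analyze the algorithm as if it knew the exact conditionals of the accepted nodes.

\subsection{An Accelerated Gibbs Sampler}

A \emph{clock} is a triple $(v,T,z)$, where $v$ is accepted, $T\subseteq[n]\setminus\{v\}$, $|T|\le\tau$ and $z\in\Sigma^T$. The number of clocks is at most
\[
C=\big\lceil n(eqn/\tau)^\tau\big\rceil=2^{O(n(\log\log n)^3/\log n)}.
\]
Each clock has a rate $r(v,T,z)$. While the current state satisfies $x_T=z$, the clock rings at this rate, and each ring redraws $x_v$ from $\bbP(\cdot\mid x_{-v})$. Since $v\notin T$, this chain is reversible for $\bbP$ \emph{whatever the rates are}. Call the rates \emph{adequate} if $r(v,T,z)\ge1/\bbP(x_T=z)$ for every clock.

\begin{lemma}\label{lem:adequate}
With adequate rates, the chain relaxes on the fibers of $H^*$ in time $\Gamma\beta^{-2}$.
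\end{lemma}

\begin{proof}
Let $W$ be as in Lemma~\ref{lem:poincare} with $H=H^*$, and fix $x$. There is a set $J$ of exactly $b+w$ nodes with $W(x)\le\prod_{u\in J}1/\phi_u(x)$. Let $T$ consist of these nodes and their parents. Lemma~\ref{lem:basic}(a) and (c) give $|T|\le\tau$ and $W(x)\le1/\bbP(x_T)$.

Let $v$ be light, and hence accepted. By Lemma~\ref{lem:basic}(d), $\bbP(x_T)\ge\beta\,\bbP(x_{T\setminus\{v\}})$. So the clock $(v,T\setminus\{v\},x_{T\setminus\{v\}})$ has rate at least $\beta W(x)$. Each of its rings produces any given value with probability at least $\beta$. Thus $c(x,y)\ge\beta^2W(x)$ whenever $x,y$ are adjacent at a light node, and $\cE(f)\ge\frac12\beta^2\,\E_\bbP[W|\nabla f|^2]$. The claim follows by averaging Lemma~\ref{lem:poincare} over the fibers of $H^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tiny}}

We need adequate rates for which the chain is cheap to simulate. We tune them adaptively, in the spirit of flat-histogram methods \cite{WL}, but we only ever lower them. Let $\zeta=\eps\delta/6$ and
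\[
t=\Gamma\beta^{-2}n\ln q,\quad
h=\Big\lceil\tau\log\frac1\alpha\Big\rceil,\quad
R=\Big\lceil\frac{Ch+1}\zeta\Big\rceil,\quad
N=\Big\lceil\frac{2tCR}\zeta\Big\rceil,\quad
M=\Big\lceil\frac{q^b}{\zeta^2}\Big\rceil.
\]
A \emph{run} simulates the chain for time $t$, except that it stops as soon as some clock has rung $N$ times. We then say that this clock \emph{overflows}. A run contains at most $CN$ rings. The learner is as follows.
\begin{quote}
Set every rate to $2^h$, and choose $I\in[R]$ uniformly. Perform $I-1$ rounds. In each round, make one run from a fresh sample of $\bbP$, and if a clock overflows, halve its rate. Then freeze the rates and store $M$ fresh samples. Output the program that makes one run from a uniformly random stored sample and returns the last state.
\end{quote}
For the analysis, imagine that all $R$ rounds are performed, and that the program uses the rates from the start of round $I$. Let $\bbQ$ be its output law.

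\paragraph{The rates stay adequate.} Initially they are adequate, by Lemma~\ref{lem:basic}(c). They can stop being adequate only when a clock with $r(v,T,z)\,\bbP(x_T=z)<2$ overflows. Given the past, each round starts from $\bbP$, which is stationary for the current rates. So such a clock rings at most $2t$ times in expectation, and overflows with probability at most $2t/N$. By a union bound, adequacy is ever lost with probability at most $2tCR/N\le\zeta$.

\paragraph{Overflows are rare.} Adequate rates are at least $1$. So among the rounds that begin with adequate rates, at most $Ch+1$ have an overflow. Hence the probability that round $I$ begins with adequate rates and has an overflow is at most $(Ch+1)/R\le\zeta$. Averaged over the stored samples, an execution of the program has the same law as the run of round $I$. The same bound therefore applies to the program.

\paragraph{The output is close to $\bbP$.} With adequate rates and no early stopping, Lemmas~\ref{lem:adequate} and~\ref{lem:chain}(b) bound the expected TV error by $\sqrt{q^b/M}\le\zeta$. Early stopping changes the output law by at most the probability of an overflow. Together with the two bounds above, this gives $\E\,\tv(\bbP,\bbQ)\le3\zeta$.

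\paragraph{Estimated conditionals.} The actual algorithm uses $\kappa_v$ in place of $\bbP(\cdot\mid x_{-v})$. Take $\eta=\zeta/(36nRCN)$ and $\delta'=\zeta$. By Lemma~\ref{lem:test}(b), an actual ring can be coupled with an ideal one so that they differ with probability at most $36n\eta$. There are at most $RCN$ rings during learning and at most $CN$ in an execution of the program. Each of these two phases adds at most $\zeta$ to the expected error, and so does the event that $\hP$ is not accurate. Thus $\E\,\tv(\bbP,\bbQ)\le6\zeta=\eps\delta$. By Markov's inequality, $\tv(\bbP,\bbQ)\le\eps$ with probability at least $1-\delta$.

\paragraph{Complexity.} A run is simulated one ring at a time. Its cost depends on the rates only through their bit length $h+1=\poly(n)$. So the time and the number of samples are polynomial in $C$, $\Gamma$, $n^b$, $\alpha^{-b}$ and $1/\zeta$. The middle three are $2^{O(n^{0.99}\log n)}$, and the bound on $C$ finishes the proof. \qed

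\section{Conclusion}\label{sec:end}

We showed that positive Bayes nets with a near-linear number of parameters can be learned, in the sense of generating new samples, in subexponential time. The existence of a sparse acyclic factorization is enough to control the bottlenecks of Gibbs sampling, so the learner does not have to find one.

Our proofs use positivity to learn how $\bbP$ behaves on the atypical configurations along a flush. We do not know how to do without it.
\begin{quote}
Is there an unconditional $2^{o(n)}$-time learner for Bayes nets with $n^{1+o(1)}$ parameters whose tables may contain zeros?
\end{quote}
For positive nets, we leave open whether an evaluator can be learned as quickly as a sampler, and whether time $2^{n^{1-\Omega(1)}}$ is possible. The latter cannot come from a better pebbling strategy alone, since the bound $O(n/\log n)$ is tight \cite{PTC}.

\begin{thebibliography}{99}\small

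\bibitem{AKN} P. Abbeel, D. Koller, A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. \emph{JMLR} 7, 2006.

\bibitem{BCL} T. Bergamaschi, C.-F. Chen, Y. Liu. Quantum computational advantage with constant-temperature Gibbs sampling. \emph{FOCS}, 2024.

\bibitem{BKMP} N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. \emph{Probab. Theory Related Fields} 131, 2005.

\bibitem{BCGM} A. Bhattacharyya, D. Choo, S. Gayen, D. Myrisiotis. Learnability of parameter-bounded Bayes nets. \emph{AAAI}, 2025. arXiv:2407.00927.

\bibitem{BGJSV} A. Bhattacharyya, S. Gayen, P. George John, S. Sen, N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914.

\bibitem{BGPTV} A. Bhattacharyya, S. Gayen, E. Price, V. Y. F. Tan, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow and Liu. \emph{SIAM J. Comput.} 52, 2023.

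\bibitem{BMS} G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM J. Comput.} 42, 2013.

\bibitem{Brook} D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. \emph{Biometrika} 51, 1964.

\bibitem{BCD} J. Brustle, Y. Cai, C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. \emph{EC}, 2020.

\bibitem{CHM} D. M. Chickering, D. Heckerman, C. Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{JMLR} 5, 2004.

\bibitem{CYBC} D. Choo, J. Q. Yang, A. Bhattacharyya, C. L. Canonne. Learning bounded-degree polytrees with known skeleton. \emph{ALT}, 2024.

\bibitem{DL} L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{HRK} J. Harviainen, K. Rychkova, M. Koivisto. Quantum speedups for Bayesian network structure learning. arXiv:2305.19673.

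\bibitem{HPV} J. Hopcroft, W. Paul, L. Valiant. On time versus space. \emph{J. ACM} 24, 1977.

\bibitem{JS} M. Jerrum, A. Sinclair. Approximating the permanent. \emph{SIAM J. Comput.} 18, 1989.

\bibitem{KMRRSS} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.

\bibitem{KLV} F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. \emph{COLT}, 2025.

\bibitem{LT} T. Lengauer, R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. \emph{J. ACM} 29, 1982.

\bibitem{LP} D. A. Levin, Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.

\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.

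\bibitem{PTC} W. J. Paul, R. E. Tarjan, J. R. Celoni. Space bounds for a game on graphs. \emph{Math. Systems Theory} 10, 1977.

\bibitem{Pearl} J. Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{PIM} E. Perrier, S. Imoto, S. Miyano. Finding optimal Bayesian network given a super-structure. \emph{JMLR} 9, 2008.

\bibitem{RV} A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

\bibitem{SM} T. Silander, P. Myllym\"aki. A simple approach for finding the globally optimal Bayesian network structure. \emph{UAI}, 2006.

\bibitem{SGS} P. Spirtes, C. Glymour, R. Scheines. \emph{Causation, Prediction, and Search}, second edition. MIT Press, 2000.

\bibitem{Steele} J. M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} 14, 1986.

\bibitem{WL} F. Wang, D. P. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. \emph{Phys. Rev. Lett.} 86, 2001.

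\end{thebibliography}

\end{document}
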